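# Separating the Rank-1 Chvátal-Gomory and Split Inequalities for $m$ Knapsack Constraints: The Pseudo-polynomial Exponent Is $\Theta(m^2)$ under ETH

Claude

*Autonomous unpublished manuscript*

### ■ Abstract ■

We study the separation of the rank-1 Chvátal-Gomory (C-G) inequalities and of the split inequalities for 0-1 programs with $n$ variables and $m$ constraints. For integer data and matrix entries of absolute value at most $\Delta$, both problems can be solved with $n(\Delta+1)^{O(m^2)}$ arithmetic operations. Our main result is that the quadratic exponent is necessary even for multidimensional knapsack problems with capacities at most $B$, which dynamic programming solves with only $O(n(B+1)^m)$ states. Under the Exponential Time Hypothesis (ETH), separation requires time $(B+1)^{\Omega(m^2)}$, both for every fixed $B\ge1$ and for every sufficiently large fixed $m$. Without any hypothesis, for $m\ge20$ and distinct columns, the worst-case extension complexity of each of the two closures is $(B+1)^{\Theta(m^2)}$, while that of the integer hull is $O((B+1)^{2m})$. The lower bounds also hold for the closure given by all surrogate knapsack constraints.

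Keyword : Chvátal-Gomory Inequality, Split Inequality, Multidimensional Knapsack Problem, Separation Problem, Extension Complexity

## 1. Introduction

Elementary closures are usually regarded as an intermediate step between the LP relaxation of an integer program and its integer hull. Fischetti and Lodi [10] found that the first Chvátal-Gomory (C-G) closure often gives a strong bound. In general, however, separation is NP-hard both for this closure [7] and for the split closure [4].

The situation is better for a single constraint. Lee and Park [16] gave a pseudo-polynomial separation algorithm for the rank-1 C-G inequalities of a knapsack with variable capacity. Park and Lee [21] obtained an $O(n^3b^3)$ algorithm for the fixed-charge and the ordinary 0-1 knapsack problem with capacity $b$, and proposed applying such inequalities to each row of a general 0-1 program. Maggiorano et al. [17] recently gave another exact method for one row. But much of the strength of the C-G procedure comes from combining rows. In set packing, for example, one row yields no cut, whereas several rows yield many rank-1 facets [3]. This raises the question of how the cost of separation grows with the number of rows.

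This paper answers the question up to a constant factor in the exponent. We consider

$$P=\{x\in[0,1]^n \mid Ax\le b\},\qquad A\in\mathbb Z^{m\times n},\quad b\in\mathbb Z^m,$$

where $A$ has columns $a_1,\dots,a_n$ and entries of absolute value at most $\Delta$, with $\Delta\ge 1$. Negative entries are allowed, so fixed-charge constraints are included. We call $P$ a *packing polytope with capacity $B$* if $0\le A_{ij}\le b_i\le B$ for all $i,j$. The case $B=1$ is set packing.

Let $c\in\mathbb Z^n$ and $\delta\in\mathbb Z$. The inequality $cx\le\delta$ is a (rank-1) *C-G inequality* if $cx<\delta+1$ on $P$, and its *violation* at $\bar x$ is $c\bar x-\delta$. A *split inequality* is one that is valid for both $P\cap\{cx\le\delta\}$ and $P\cap\{cx\ge\delta+1\}$, for some such $c,\delta$. A *surrogate knapsack inequality* is one that is valid for $\{x\in\{0,1\}^n\mid \lambda Ax\le\lambda b\}$, for some $\lambda\ge0$ (see Bodur et al. [2]). Adding these three families to $P$ gives the closures $CG(P)$, $SC(P)$ and $KC(P)$, respectively. The last two are contained in the first. The *extension complexity* $\mathrm{xc}(C)$ of a set $C$ is the least number of inequalities in a linear system whose solution set projects onto $C$.

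For a packing polytope, the integer program is a longest path problem in an acyclic graph with $O(n(B+1)^m)$ arcs. The same graph gives an extended formulation of the integer hull. One might expect the first closure to cost no more. We show that it can be separated with $n(B+1)^{O(m^2)}$ operations, and that under the Exponential Time Hypothesis (ETH) the exponent cannot be reduced to $o(m^2)$. For extension complexity, the corresponding lower bound is unconditional. Both lower bounds apply to every set between $SC(P)\cap KC(P)$ and $CG(P)$.

The algorithms combine familiar tools, and the main contribution is the lower bounds. We know of no earlier lower bound for these closures whose exponent is quadratic in the number of rows. For 0-1 programs with arbitrary right-hand sides, the algorithm of Eisenbrand and Weismantel [8] also has a quadratic exponent, whereas the ETH lower bound of Knop et al. [15] for integer programs with $m$ rows is $2^{\Omega(m\log m)}$. Our reduction passes through linear optimization over threshold functions. Giannopoulos et al. [11] proved that the related maximum feasible subsystem problem is hard when parameterized by the dimension. For our purpose the number of bits encoded in each dimension must itself grow with the dimension, while the coefficients stay bounded. To achieve this we place new weights among the subset sums of other weights, an idea used in classical lower bounds on the number of threshold functions (see Muroga [19]).

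Section 2 identifies a finite set of multipliers that suffices for both closures. Section 3 gives an exact algorithm, and a faster approximate one for the C-G inequalities of packing polytopes. Section 4 embeds an arbitrary quadratic function of $\Omega(m^2\log(B+1))$ binary variables into one separation problem with $m$ rows. Section 5 derives the lower bounds, and section 6 discusses their scope.

## 2. Analysis of the Multipliers

We write $\{y\}=y-\lfloor y\rfloor$ and $y^+=\max(y,0)$. For $0<f<1$, let

$$\psi_f(y)=\min\left(\frac{\{y\}}{f},\ \frac{1-\{y\}}{1-f}\right).$$

This function is continuous and has the two slopes $1/f$ and $-1/(1-f)$. It satisfies $\psi_f(y)+\psi_f(f-y)=1$ and $\psi_f(y)=\psi_{1-f}(-y)$.

For $\lambda\in\mathbb R^m$ and $S\subseteq\{1,\dots,n\}$, put $f=\{\lambda b-\sum_{j\in S}\lambda a_j\}$ and $s=b-Ax$. Consider

$$\sum_{j\notin S}g(\lambda a_j)x_j+\sum_{j\in S}g(-\lambda a_j)(1-x_j)+\sum_{i=1}^m g(\lambda_i)s_i\ \ge\ g(f).\tag{1}$$

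We call (1) the *fractional inequality* of $(\lambda,S)$ if $g(y)=\{y\}$. We call it the *mixed-integer inequality* of $(\lambda,S)$ if $f\neq0$ and $g=\psi_f$. Both depend on $\lambda$ only modulo $\mathbb Z^m$. For $\lambda\in[0,1)^m$, the fractional inequality is a rearrangement of the C-G inequality

$$\sum_{j\notin S}\lfloor\lambda a_j\rfloor x_j+\sum_{j\in S}\lceil\lambda a_j\rceil x_j\le\Big\lfloor\lambda b+\sum_{j\in S}(\lceil\lambda a_j\rceil-\lambda a_j)\Big\rfloor,\tag{2}$$

and the two have the same violation.

Let $\Lambda$ be the set of $\lambda\in[0,1)^m$ such that $\lambda\bar A$ is integral for some nonsingular $m\times m$ submatrix $\bar A$ of $[A\ \ I]$. Let $d$ be the number of distinct columns of $A$, and let $D=(m\Delta)^m$. Each $\bar A$ contributes $|\det\bar A|\le D$ vectors, with common denominator $|\det\bar A|$. They form the group generated modulo 1 by the rows of $\bar A^{-1}$. Hence

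$$|\Lambda|\le(d+m)^mD.\tag{3}$$

Finally, define $U(\lambda,c)=\lambda b+\sum_j(c_j-\lambda a_j)^+$.

**Lemma 1 :** *Let $\bar x\in P$, $c\in\mathbb Z^n$ and $\delta\in\mathbb Z$.*

*(a) If $\lambda\ge0$ and $U(\lambda,c)<\delta+1$, then some fractional inequality with multiplier $\lambda$ has violation at least $c\bar x-\delta$.*

*(b) If $cx\le\delta$ is a C-G inequality, then some fractional inequality with multiplier in $\Lambda$ has violation at least $c\bar x-\delta$.*

**Proof :** (a) Let $S=\{j\mid c_j>\lambda a_j\}$. Then $f=\{U(\lambda,c)\}$, so $\delta\ge U(\lambda,c)-f$. Moreover,

$$U(\lambda,c)-c\bar x=\sum_{j\notin S}(\lambda a_j-c_j)\bar x_j+\sum_{j\in S}(c_j-\lambda a_j)(1-\bar x_j)+\lambda(b-A\bar x).$$

Every coefficient on the right is nonnegative, so it is at least its fractional part. Thus the expression is at least the left side of (1), which proves (a).

(b) By LP duality, $\max_{x\in P}cx=\min_{\lambda\ge0}U(\lambda,c)$. The minimum is attained at a vertex of the arrangement of the hyperplanes $\lambda a_j=c_j$ and $\lambda_i=0$. Modulo 1, this vertex belongs to $\Lambda$. Now apply (a). **QED.**

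For split inequalities we use a known description. It combines the equality of the split closure and Gomory's mixed-integer closure [20, 6] with the theorem of Andersen et al. [1] that intersection cuts from bases suffice.

**Proposition 1 [1, 6, 20] :** *Let $Y=\{y\ge0\mid Ey=h\}$, where $E,h$ are integral, $E$ has full row rank, and all variables are integer variables. The split closure of $Y$ consists of the points of $Y$ that satisfy $\sum_j\psi_f(\pi E_j)y_j\ge1$ for every $\pi$ with $f=\{\pi h\}\ne0$. It suffices to take those $\pi$ for which $\pi E_j$ is an integer for all columns $E_j$ of some basis, feasible or not.*

**Lemma 2 :** *$SC(P)$ consists of the points of $P$ that satisfy all mixed-integer inequalities with $\lambda\in\Lambda$.*

**Proof :** Apply proposition 1 to the system $Ax+s=b$, $x+x'=\mathbf 1$. The slack variables are integer affine functions of $x$, so they create no new splits. Write $\pi=(\lambda,v)$. The choice $v_j=-\lambda a_j$ for $j\in S$ and $v_j=0$ otherwise gives (1), which is therefore valid for $SC(P)$.

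Conversely, suppose that $\pi E_j$ is integral on a basis. The basis contains $x_j$ or $x'_j$ for every $j$, so $\lambda a_j+v_j$ or $v_j$ is an integer. Hence $\pi$ has the above form modulo 1. Now take the vectors $a_j$ for which both $x_j$ and $x'_j$ are basic, together with the unit vectors of the basic $s_i$. These are $m$ linearly independent vectors, and their products with $\lambda$ are integers. Thus $\lambda\in\Lambda$ modulo 1. **QED.**

## 3. Pseudo-polynomial Time Algorithms

As in the one-row algorithms [16, 21, 17], we enumerate the multiplier and optimize over $S$ by dynamic programming. The extended formulation below is obtained by the method of Martin [18].

**Theorem 1 :** *Separation over $CG(P)$ and over $SC(P)$ can be done with $n(2md\Delta)^{O(m)}$ arithmetic operations. Both closures have extension complexity at most $n(2md\Delta)^{O(m)}$.*

**Proof :** We first check that the given point lies in $P$. Fix $\lambda$ with common denominator $q\le D$, and fix $f\in\{1/q,\dots,(q-1)/q\}$. This determines $g$.

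Build a graph with nodes $(j,\rho)$, where $0\le j\le n$ and $\rho\in\frac1q\mathbb Z/\mathbb Z$. Two arcs leave $(j-1,\rho)$. One goes to $(j,\rho)$ and has length $g(\lambda a_j)x_j$. The other goes to $(j,\rho-\lambda a_j)$ and has length $g(-\lambda a_j)(1-x_j)$. The paths from $(0,\lambda b)$ to $(n,f)$ correspond to the sets $S$ that produce the value $f$. Hence a shortest path, found with $O(nq)$ operations, gives a most violated inequality (1) for this pair $(\lambda,f)$.

All the inequalities for $(\lambda,f)$ hold at $x\in P$ if and only if there are node potentials with the following properties. The source has potential zero, the potential increases along each arc by at most its length, and the potential of $(n,f)$ is at least $g(f)-\sum_ig(\lambda_i)s_i$. These are $O(nq)$ linear constraints in $x$ and the potentials.

By lemmas 1 and 2, at most $|\Lambda|D$ pairs $(\lambda,f)$ are needed. Both claims follow from (3). **QED.**

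Since $d\le(2\Delta+1)^m$, we obtain the following bound, which does not depend on $b$.

**Corollary 1 :** *The number of operations and the extension complexities in theorem 1 are at most $n(\Delta+1)^{O(m^2)}$.*

For packing polytopes, fewer multipliers suffice if a small loss of violation is accepted. The proof uses the sampling argument of Clarkson [5].

**Theorem 2 :** *Let $P$ be a packing polytope with capacity $B$, let $\bar x\in P$ be rational, and let $0<\varepsilon<1$. There is a randomized algorithm with $n(2mB/\varepsilon)^{O(m)}$ arithmetic operations that, with probability at least $1/2$, finds a C-G inequality whose violation at $\bar x$ is within $\varepsilon$ of the maximum.*

**Proof :** For each $j$ and each integer $1\le i\le\|a_j\|_1$, give the hyperplane $\{\lambda\mid\lambda a_j=i\}$ the weight $\bar x_j$. The total weight is at most $mB$, because $A\bar x\le b$. Draw $r$ hyperplanes independently, with probabilities proportional to the weights. (If the total weight is zero, draw none.) Add the $2m$ facet hyperplanes of $[0,1]^m$, and let $V$ be the set of vertices of the resulting arrangement in this cube. Each $\lambda\in V$ has a common denominator at most $(mB)^m$. For each of them, find a most violated fractional inequality as in theorem 1. Return the best of these and the trivial inequality $0\le0$.

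Say that a hyperplane *crosses* a set if the set has points strictly on both of its sides. The convex hull of at most $m+1$ points of $V$ is specified by a list of $m(m+1)$ of the $r+2m$ hyperplanes. Fix the positions in this list and condition on those hyperplanes. If the hull is crossed by weight more than $\varepsilon/2$, then each remaining draw crosses it with probability at least $\varepsilon/(2mB)$. So the probability that some such hull is crossed by no drawn hyperplane is at most

$$(r+2m)^{m(m+1)}\exp\left(-\frac{(r-m(m+1))\varepsilon}{2mB}\right).$$

This is at most $1/2$ for some $r=(2mB/\varepsilon)^{O(1)}$, which gives the stated number of operations. Assume that the bad event does not occur.

By lemma 1, some most violated C-G inequality $cx\le\delta$ has the form (2), with a multiplier $\lambda^*\in[0,1)^m$. Choose a closed cell of the arrangement in the cube that contains $\lambda^*$. By Carathéodory's theorem, $\lambda^*$ lies in the convex hull $\sigma$ of at most $m+1$ vertices of the cell. No drawn hyperplane crosses $\sigma$. Hence $\sum_jk_j\bar x_j\le\varepsilon/2$, where $k_j$ is the number of hyperplanes of column $j$ that cross $\sigma$.

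The function $\lambda b+\sum_{j:k_j=0}(c_j-\lambda a_j)^+$ is affine on $\sigma$ and is less than $\delta+1$ at $\lambda^*$. So it is less than $\delta+1$ at some vertex $\lambda'$ of $\sigma$. Put $c'_j=c_j$ if $k_j=0$, and $c'_j=\lfloor\lambda'a_j\rfloor$ otherwise. Then $U(\lambda',c')<\delta+1$.

If $k_j\ge1$, the values of $\lambda a_j$ on $\sigma$ lie in an interval of length $k_j+1$ with integer endpoints. Therefore $c_j-c'_j\le2k_j$, and $c'\bar x\ge c\bar x-\varepsilon$. Lemma 1(a), applied to $\lambda'$ and $c'$, completes the proof. **QED.**

## 4. Construction of the Hard Instances

The construction has two steps. We first show that separation contains linear optimization over threshold functions. We then encode a quadratic 0-1 program in the weights of a threshold function.

Let $\mathbf B=(B,\dots,B)\in\mathbb Z^p$. Let $X\subseteq\{0,\dots,B\}^p$ be a set of *patterns* that contains $\mathbf 0$ and $\mathbf B$. A *threshold function* is a map $\tau:X\to\{0,1\}$ such that

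$$\tau(a)=1\iff wa\ge\theta,$$

for some $w\in\mathbb R^p_+$ and $0<\theta\le w\mathbf B$. In particular, $\tau(\mathbf 0)=0$ and $\tau(\mathbf B)=1$.

Define a packing polytope $P_X$ with $p+2$ rows and $b=(1,1,\mathbf B)$. For each $a\in X$, it has a variable $x_a^+$ with column $(1,0,a)$ and a variable $x_a^-$ with column $(0,1,\mathbf B-a)$. It has one more variable $x_o$, with column $(1,1,\mathbf 0)$. The first two rows make the bounds $x\le\mathbf 1$ redundant. Denote the unit vectors by $e_a^+$, $e_a^-$ and $e_o$. The integer points $e_o$ and $e_a^++e_a^-$ belong to $P_X$.

With a threshold function $\tau$, we associate the inequality

$$x_o+\sum_{a\in X}\big(\tau(a)x_a^++(1-\tau(a))x_a^-\big)\le1.\tag{4}$$

With a vector $\varphi\in\mathbb Z^X$ such that $\sum_a\varphi_a=0$, we associate $\Phi(\tau)=\sum_a\varphi_a\tau(a)$ and the point

$$x^\varphi=\frac12e_o+\frac1{2|X|}\sum_{a\in X}(e_a^++e_a^-)-\eta\sum_{a\in X}\varphi_ae_a^+,\qquad\eta=\frac1{2|X|(1+\|\varphi\|_1)}.$$

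This point is nonnegative and satisfies the first two rows with equality. In every other row its load is at most $B/2+\eta B\|\varphi\|_1\le B$. So $x^\varphi\in P_X$.

**Lemma 3 :** *(a) For every threshold function $\tau$, (4) is a C-G inequality for $P_X$, and its slack at $x^\varphi$ is $\eta\Phi(\tau)$.*

*(b) If $\Phi(\tau)\ge0$ for every threshold function $\tau$, then $x^\varphi\in SC(P_X)\cap KC(P_X)$.*

**Proof :** (a) Scale $(w,\theta)$ so that $w\mathbf B\le1/2$. Choose $0<\epsilon\le\theta$ such that $wa\le\theta-\epsilon$ whenever $\tau(a)=0$. Let

$$\lambda=(1-\theta,\ \ 1-w\mathbf B+\theta-\epsilon,\ \ w).$$

Then $\lambda b=2-\epsilon$. The products of $\lambda$ with the columns of $x_a^+$, $x_a^-$ and $x_o$ are

$$1-\theta+wa,\qquad 1+\theta-\epsilon-wa,\qquad 2-w\mathbf B-\epsilon.$$

Their floors are $\tau(a)$, $1-\tau(a)$ and $1$. So (4) is (2) with $S=\emptyset$. It is tight at $e_o$ and at every $e_a^++e_a^-$, which gives the value of the slack.

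(b) Let $\kappa x\le\kappa_0$ be valid for the integer points of $P_X$. Let $\sigma_o\ge0$ and $\sigma_a\ge0$ be its slacks at $e_o$ and at $e_a^++e_a^-$. Then

$$\kappa_0-\kappa x^\varphi=\frac{\sigma_o}2+\frac1{2|X|}\sum_a\sigma_a+\eta\sum_a\varphi_a\kappa_a^+.\tag{5}$$

Suppose that there are $w\in\mathbb R^p_+$ and a nondecreasing function $F$ on $\mathbb R_+$ such that

$$|\kappa_a^+-F(wa)|\le\sigma_o+\sigma_a\quad\text{for all }a\in X.\tag{6}$$

By the choice of $\eta$, the right side of (5) is then at least $\eta\sum_a\varphi_aF(wa)$. The map $a\mapsto F(wa)-F(0)$ is a nonnegative combination of threshold functions, whose thresholds are the positive values of $wa$. Since $\sum_a\varphi_a=0$, the hypothesis gives $\sum_a\varphi_aF(wa)\ge0$. Thus it remains to prove (6) for the inequalities that define the two closures.

First, let the inequality be a surrogate knapsack inequality for $\lambda=(\mu,\mu',w)\ge0$. If $wa'\le wa$, then $e_{a'}^++e_a^-$ satisfies the surrogate constraint. Hence $\kappa_{a'}^+\le\kappa_0-\kappa_a^-=\kappa_a^++\sigma_a$. So (6) holds with $F(t)=\max\{\kappa_{a'}^+\mid wa'\le t\}$.

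Second, consider the split closure. The upper bounds are redundant, so proposition 1 applies to $Ax+s=b$. It therefore suffices to treat the mixed-integer inequalities with $S=\emptyset$. Write $\psi=\psi_f$. Reduce the last $p$ multipliers modulo 1 into $[f-1,f]$, and write $\lambda=(\mu,\mu',w-w')$, where $w,w'\ge0$ have disjoint supports. Then

$$\psi(w_i-w'_i)=\frac{w_i}f+\frac{w'_i}{1-f}.$$

Put $W=w\mathbf B$ and $W'=w'\mathbf B$. Replacing $\lambda$ by $-\lambda$ changes $f$ to $1-f$, exchanges $w$ and $w'$, and preserves the inequality. So we may assume $W\ge W'$.

We have $\mu+\mu'+W-W'\equiv f \pmod 1$, and hence $\psi(\mu+\mu')=1-\psi(W-W')\ge1-(W-W')/f$. Evaluating (1) at $e_o$ gives

$$\sigma_o=\psi(\mu+\mu')+\frac Wf+\frac{W'}{1-f}-1\ \ge\ \frac{W'}f+\frac{W'}{1-f}.\tag{7}$$

Substituting $s=b-Ax$ in (1) gives

$$\kappa_a^+=\psi(\mu)+\frac{wa}f+\frac{w'a}{1-f}-\psi(\mu+wa-w'a).$$

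Let $F(t)=\psi(\mu)+t/f-\psi(\mu+t)$. It is nondecreasing, because the slopes of $\psi$ are at most $1/f$. Also,

$$\kappa_a^+-F(wa)=\frac{w'a}{1-f}+\psi(\mu+wa)-\psi(\mu+wa-w'a).$$

By the two slopes of $\psi$, this number lies between $0$ and $w'a/(1-f)+w'a/f$. By (7), it is at most $\sigma_o$. This proves (6). **QED.**

For the second step, fix positive integers $B,k,\ell$, and put

$$R=B+1,\qquad M=R^{2\ell+3},\qquad t=\lfloor\ell\log_2R\rfloor,\qquad N=kt,\qquad p=2(2\ell+3)+2k.$$

For integers $0\le r,r'<M$ and $T\subseteq\{1,\dots,2k\}$, let $\langle r,r',T\rangle$ be the pattern that lists the base-$R$ digits of $r$, the base-$R$ digits of $r'$, and the incidence vector of $T$. The first group of coordinates will serve as a ruler, and the second will force the marks of the ruler into the right order. The weight of each of the last $2k$ coordinates will store $t$ bits.

Call $T$ a *probe* if it is a singleton or a pair $\{i,k+j\}$ with $1\le i,j\le k$. Let $X$ consist of

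- $\mathbf 0$ and $\mathbf B$,
- the patterns $\langle r,r',\emptyset\rangle$ with $r+r'\in\{M-2,M-1\}$,
- the patterns $\langle r,0,T\rangle$ with $0\le r<M$ and $T$ a probe.

Then $(k^2+2k)M\le|X|\le(k+2)^2M$.

Split $z\in\{0,1\}^N$ into $k$ blocks of $t$ bits, and read the blocks as integers $y_1,\dots,y_k<2^t\le R^\ell$. Define the threshold function $\tau_z$ as follows. Each digit has its place value as its weight. The elements $i$ and $k+i$ have weights $R^3y_i$ and $R^{\ell+3}y_i$. The threshold is $M-1$.

**Lemma 4 :** *Let $Q$ be a polynomial of degree at most two in $N$ variables. Suppose that its coefficients are integers whose absolute values sum to at most a positive integer $\Gamma$. In time polynomial in $|X|$ and $\log\Gamma$, one can compute $\varphi\in\mathbb Z^X$ with $\sum_a\varphi_a=0$ and $\|\varphi\|_1\le16\Gamma|X|^2$ such that*

*(a) $\Phi(\tau_z)=Q(z)$ for all $z\in\{0,1\}^N$, and*

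*(b) for every threshold function $\tau$, either $\Phi(\tau)\ge0$ or $\Phi(\tau)=Q(z)$ for some $z\in\{0,1\}^N$.*

**Proof :** Call $\tau$ *calibrated* if

$$\tau\langle r,r',\emptyset\rangle=\begin{cases}1,&r+r'=M-1,\\0,&r+r'=M-2.\end{cases}\tag{8}$$

Let $\tau$ be calibrated, with weights $w$ and threshold $\theta$. Write $\alpha(r)=w\langle r,0,\emptyset\rangle$, $w(T)=w\langle0,0,T\rangle$ and $\omega=\alpha(1)$.

Comparing $r$ and $r+1$ in (8), with $r'=M-2-r$, shows that $\alpha$ is strictly increasing. We have $\alpha(r+1)=\alpha(r)+\omega$ whenever the last digit of $r$ is less than $B$. This holds for at least one of any two consecutive integers, so

$$\alpha(r+2)\ge\alpha(r)+\omega\qquad(0\le r\le M-3).\tag{9}$$

Taking $r'=0$ in (8) shows that $\xi=\alpha(M-1)-\theta$ satisfies $0\le\xi<\omega$. Complementing the digits gives $\alpha(M-1-r)=\alpha(M-1)-\alpha(r)$. Therefore

$$\tau\langle M-1-r,0,T\rangle=1\iff\alpha(r)\le w(T)+\xi.$$

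Define the *reading* $v(T)$ as the largest $r<M$ for which this holds. For any integer-valued function $G$ on $\{0,\dots,M-1\}$, the expression

$$\Psi_{T,G}(\tau)=G(0)+\sum_{r=1}^{M-1}\big(G(r)-G(r-1)\big)\,\tau\langle M-1-r,0,T\rangle$$

is affine in the values of $\tau$. It equals $G(v(T))$ whenever $\tau$ is calibrated.

We next show that a pair reveals the contents of both of its elements. Suppose that $v(\{i\})=r_1=R^3y$ and $v(\{k+j\})=r_2=R^{\ell+3}y'$, where $0\le y,y'<2^t$. Both readings end in the digit 0. Hence

$$\alpha(r_1)\le w(\{i\})+\xi<\alpha(r_1)+\omega,\qquad\alpha(r_2)\le w(\{k+j\})+\xi<\alpha(r_2)+\omega.$$

The nonzero digits of $r_1$ and $r_2$ occupy disjoint positions. So $r=r_1+r_2\le M-R^3$ satisfies $\alpha(r)=\alpha(r_1)+\alpha(r_2)$. Adding the two relations and using $0\le\xi<\omega$, we get

$$\alpha(r)-\omega<w(\{i,k+j\})+\xi<\alpha(r)+2\omega.$$

By (9), this implies

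$$\big|v(\{i,k+j\})-(R^3y+R^{\ell+3}y')\big|\le3.\tag{10}$$

The numbers $R^3y+R^{\ell+3}y'$ are distinct multiples of $R^3\ge8$. Hence the reading of the pair determines $(y,y')$.

Now write $Q(z)=\sum_{i,j}Q_{ij}(y_i,y_j)$, by assigning each monomial to one ordered pair of blocks that contains its variables. Choose a function $G_T$ for each probe as follows, where $y$ and $y'$ range over $\{0,\dots,2^t-1\}$.

- For $T=\{i\}$ with $i\le k$, it is $0$ at the numbers $R^3y$ and $\Gamma$ elsewhere.
- For $T=\{k+j\}$, it is $0$ at the numbers $R^{\ell+3}y'$ and $\Gamma$ elsewhere.
- For $T=\{i,k+j\}$, its value within distance 3 of $R^3y+R^{\ell+3}y'$ is $Q_{ij}(y,y')$, increased by a penalty $\Gamma$ if $i=j$ and $y\ne y'$. It is $0$ elsewhere.

Let $\Psi=\sum_T\Psi_{T,G_T}$, and let $\tau$ be calibrated. Whatever the readings are, the terms $Q_{ij}$ contribute at least $-\Gamma$ in total. So $\Psi(\tau)\ge0$ if some singleton contributes $\Gamma$. Otherwise the singletons define numbers $y_i$ and $y'_j$, and (10) shows that each pair is decoded as $(y_i,y'_j)$. If $y_i\ne y'_i$ for some $i$, the penalty again gives $\Psi(\tau)\ge0$. If not, then $\Psi(\tau)=Q(z)$ for the vector $z$ with blocks $y_i$. In particular, $\tau_z$ is calibrated, its readings are $v(T)=w(T)$, and $\Psi(\tau_z)=Q(z)$.

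It remains to deal with the functions that are not calibrated. Since $|G_T|\le2\Gamma$, the absolute values of the coefficients of $\Psi$, including its constant term, sum to at most $H=4\Gamma|X|$. Add to $\Psi$ the number of violated conditions in (8), multiplied by $H$. This number is an affine function of $\tau$ whose absolute coefficients sum to at most $3M\le|X|$. The new function agrees with $\Psi$ on calibrated threshold functions and is nonnegative on all others. Its absolute coefficients sum to at most $8\Gamma|X|^2$.

Finally, move the constant term to the coefficient of $\tau(\mathbf B)=1$. Then choose the coefficient of $\tau(\mathbf 0)=0$ so that all coefficients sum to zero. This at most doubles the norm and gives $\varphi$. **QED.**

Combining the two lemmas gives the main structural result.

**Theorem 3 :** *Let $B,k,\ell\ge1$, $m=2k+4\ell+8$ and $N=k\lfloor\ell\log_2(B+1)\rfloor$. There is a packing polytope $P$ with $m$ rows, capacity $B$ and $n$ distinct columns, where*

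$$\max(m,B,N)\le n\le3(k+2)^2(B+1)^{2\ell+3},$$

*and there is a C-G inequality $c^zx\le1$ for each $z\in\{0,1\}^N$, with the following property. For any $Q$ and $\Gamma$ as in lemma 4, one can compute $P$, a point $x^Q\in P$ and a number $\eta_Q\ge1/(5\Gamma n^3)$, in time polynomial in $n$ and $\log\Gamma$, such that*

*(a) $1-c^zx^Q=\eta_QQ(z)$ for all $z\in\{0,1\}^N$, and*

*(b) if $Q\ge0$ on $\{0,1\}^N$, then $x^Q\in SC(P)\cap KC(P)$.*

**Proof :** Take $P=P_X$, so that $n=2|X|+1$. Let $c^zx\le1$ be (4) for $\tau_z$. Let $x^Q=x^\varphi$ and $\eta_Q=\eta$, with $\varphi$ from lemma 4. Then $1/\eta_Q\le n(1+4\Gamma n^2)\le5\Gamma n^3$. Parts (a) and (b) follow from the corresponding parts of lemmas 3 and 4. **QED.**

The polytope and the inequalities in theorem 3 do not depend on $Q$. Since the columns are distinct, we also have $n\le(B+1)^m$. The number of rows can be increased by repeating a row, which changes none of the three closures.

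## 5. Lower Bounds for the Separation Problem

Define the promise problem GAP as follows. The input is a packing polytope $P$ with $m$ rows, $n$ columns and capacity $B$, together with a rational point $\bar x\in P$. Its encoding length is denoted by $L$. The task is to decide which of the following holds, given that one of them does:

- $\bar x$ violates a C-G inequality by at least $n^{-6}$;
- $\bar x\in SC(P)\cap KC(P)$.

A separation algorithm for any set between $SC(P)\cap KC(P)$ and $CG(P)$ solves GAP.

ETH asserts that 3-SAT with $\nu$ variables cannot be solved in time $O(2^{\epsilon\nu})$ for some $\epsilon>0$. By Impagliazzo et al. [13], it implies that there is a $\beta>0$ such that the independent set problem on $\nu$ vertices cannot be solved in time $O(2^{\beta\nu})$.

**Theorem 4 :** *Assume ETH. There are constants $\gamma>0$ and $m_0$ such that GAP cannot be solved*

*(a) in time $(B+1)^{\gamma m^2}L^{O(1)}$, for any fixed $B\ge1$;*

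*(b) in time $O(B^{\gamma m^2}L^{\gamma m})$, for any fixed $m\ge m_0$;*

*(c) in time $m^{\gamma m}L^{O(1)}$, for $B=1$ and $n\le m^5$.*

**Proof :** Given a graph on $\nu$ vertices and an integer $1\le h\le\nu$, let

$$Q(z)=h-1-\sum_vz_v+\sum_{uv\text{ an edge}}z_uz_v.$$

Deleting one endpoint of each edge inside the support of $z$ leaves an independent set. Hence $Q(z)\le-1$ for some binary $z$ if and only if the graph has an independent set of size $h$.

Choose $B,k,\ell$ with $N\ge\nu$, and apply theorem 3 with $\Gamma=2\nu^2\le2n^2$. Then $\eta_Q\ge1/(10n^5)\ge n^{-6}$. So $(P,x^Q)$ is an instance of GAP that decides the independent set problem. With $R=B+1$, its length and its construction time are at most $R^{Cm}$, for an absolute constant $C$. It remains to choose the parameters.

(a) Take the least $k=\ell$ with $N\ge\nu$. For large $\nu$ we have $k\ge2$, $m\le20(k-1)$ and $(k-1)^2\log_2R\le2\nu$. Thus $R^{m^2}\le2^{800\nu}$ and $R^{Cm}=2^{o(\nu)}$. An algorithm as in (a) contradicts ETH if $800\gamma<\beta$.

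(b) Take $k=\ell=\lfloor(m-8)/6\rfloor$ and $R=2^{\lceil\nu/k^2\rceil}$, and repeat a row to reach $m$ rows. For $m\ge14$ we have $m\le19k$, so $R^{m^2}=O(2^{361\nu})$ for fixed $m$. Choose $m_0\ge\max(14,1/\gamma)$. The construction and an algorithm as in (b) then take total time $O(R^{\gamma(1+C)m^2})$. This contradicts ETH if $361\gamma(1+C)<\beta$.

(c) Take $B=1$, $\ell=\lceil\log_2k\rceil$, and the least $k\ge2$ with $k\ell\ge\nu$. For large $\nu$ we have $n\le96k^2(k+2)^2\le m^5$, $m\log_2m\le3\nu$ and $R^{Cm}=2^{o(\nu)}$. An algorithm as in (c) contradicts ETH if $3\gamma<\beta$. **QED.**

Part (b) and corollary 1 show that, under ETH, the best exponent of $B$ in a pseudo-polynomial separation algorithm has order $m^2$. Part (c) shows that separation is harder than the set packing problem itself even with polynomially many columns. Separation reduces to optimization in oracle-polynomial time [12], so parts (a) and (c) also apply to linear optimization over $CG(P)$ and $SC(P)$. If ETH is assumed for randomized algorithms, then part (a) shows that the exponent $O(m)$ in theorem 2 cannot be replaced by $o(m)$.

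We now turn to a bound that needs no complexity assumption. We use two known facts, in the way introduced by Fiorini et al. [9].

First, suppose that $\mathrm{xc}(C)=r$. Then any finite matrix of slacks of points of $C$ in inequalities valid for $C$ is a sum of at most $r+1$ nonnegative matrices of rank one [22, 9].

Second, call a product of two subsets of $\{0,1\}^N$ a *rectangle*. At least $(3/2)^N$ rectangles are needed to cover all pairs $(u,z)$ with $uz=0$, if no rectangle may contain a pair with $uz=1$ [14].

**Theorem 5 :** *Let $m\ge14$, $B\ge1$, $k=\lfloor(m-8)/6\rfloor$ and $N=k\lfloor k\log_2(B+1)\rfloor$. There is a packing polytope $P$ with $m$ rows, capacity $B$ and distinct columns such that every polyhedron $C$ with*

$$SC(P)\cap KC(P)\subseteq C\subseteq CG(P)$$

*satisfies $\mathrm{xc}(C)\ge(3/2)^N-1$.*

**Proof :** Take $P$ from theorem 3 with $\ell=k$, and repeat a row if necessary. For $u\in\{0,1\}^N$, let $Q_u(z)=(1-uz)^2$. Since $Q_u\ge0$, the point $x^{Q_u}$ lies in $C$. Each inequality $c^zx\le1$ is valid for $C$, and its slack at this point is $\eta_{Q_u}(1-uz)^2$. This slack is positive if $uz=0$ and zero if $uz=1$.

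By the first fact, the matrix of these slacks is a sum of at most $\mathrm{xc}(C)+1$ nonnegative matrices of rank one. Their supports are rectangles that cover all pairs with $uz=0$ and contain no pair with $uz=1$. The second fact gives the bound. **QED.**

In theorem 5 we have $N=\Theta(m^2\log(B+1))$. Together with corollary 1 and the path formulation of the integer hull, this yields the following.

**Corollary 2 :** *Let $m\ge20$ and $B\ge1$. Over the packing polytopes $P$ with $m$ rows, capacity $B$ and distinct columns, the largest values of $\mathrm{xc}(CG(P))$ and of $\mathrm{xc}(SC(P))$ are both $(B+1)^{\Theta(m^2)}$, with absolute implied constants. The integer hull of every such polytope has extension complexity $O((B+1)^{2m})$.*

## 6. Concluding Remarks

Pseudo-polynomial separation of the rank-1 C-G and split inequalities extends from one constraint to any fixed number of constraints. For packing problems, the exponent is linear in $m$ for the integer hull but quadratic for these closures. This holds under ETH for running time, and unconditionally for the size of linear formulations. Inequality (4) shows where the difference comes from. It is valid for the integer hull whenever $\tau$ is monotone, but lemma 3 shows that one round of cuts tests the points $x^\varphi$ only against threshold functions.

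The instances that attain the quadratic exponent have many distinct columns and small violations. Theorems 1 and 2 show that both features are necessary for C-G separation. In particular, when $d$ or $1/\varepsilon$ is polynomial in $m$ and $B$, the running time drops to $n(2mB)^{O(m)}$.

We have not determined the constant in front of $m^2$, and for $KC(P)$ we have proved only lower bounds. It would be useful to know the exact exponents for two or three rows, where the lower bounds of this paper give no information.
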